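# Maximality is Continuity in Every Reflexive Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix and Ocaña Anaya characterized maximal monotone mappings on $\mathbb R^n$ by a continuity of the domain and a continuity of the mapping. We extend this characterization to all reflexive Banach spaces, with no interior point assumption. Both conditions must be reformulated, because the original ones are insufficient even in a Hilbert space. Continuity of the mapping can be taken in a locally uniform sense or in a weak sequential sense, and maximal mappings satisfy it with a sharp linear modulus. For cyclically monotone mappings, a pointwise version holds in every Banach space.

*Keywords:* Maximal monotonicity, cyclic monotonicity, reflexive spaces, variational inequality problems

## 1. Introduction and notation

Let $\Gamma$ be a monotone mapping and $C$ the convex hull of its domain. The associated variational inequality problem with datum $x^*$ reads

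$$\text{Find } x \text{ such that } \sup[\langle y^*-x^*,v-x\rangle : y^*\in\Gamma(x)]\ge 0\quad \forall\, v\in C. \tag{Vip}$$

One may relax this problem by allowing each inequality to be checked at points near $x$. We regard $\Gamma$ as continuous when the relaxation creates no solution $(x,x^*)$ far from the graph. Our aim is to compare this property with maximality.

In $\mathbb R^n$, Crouzeix and Ocaña Anaya [6, Theorem 5.3] proved that $\Gamma$ is maximal if and only if its domain is almost convex and

$$\Gamma(x)=\overline{\rm co}\,\{\text{limits of values of }\Gamma\text{ at points tending to }x\}+N_D(x)\quad\forall\,x\in D=\mathrm{cl}\,C. \tag{1}$$

The points may be taken in any dense subset of $D$. Löhne [9] gave a related characterization, which Voisei [18] extended to Banach spaces for domains with nonempty relative interior. Borwein and Yao [1] established (1) for maximal monotone mappings on Banach spaces whose domains have an interior point.

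Less is known without interior points. Verona and Verona [17] consider mappings given on a quasi open or convex set. Nguyen and Khanh [11] recover the values of a mapping already known to be maximal from its minimal norm selection, when the space and its dual are uniformly convex. The general criteria for maximality that we know use surjectivity [10, 13] or convex representative functions [5], rather than continuity. Yet empty interior is the usual situation for differential operators.

We give a characterization by continuity that applies to every monotone mapping on a reflexive space (Theorem 5.3). The condition on the domain is introduced in Section 3, and its necessity is proved in Section 4. It holds automatically for convex domains. The central step is Theorem 5.2: under this condition, the relaxed solutions of (Vip) contain a maximal monotone set, however small the radius of relaxation. Theorem 5.4 treats cyclic monotonicity in arbitrary Banach spaces, and Corollary 5.6 recovers (1). Section 6 returns to (Vip).

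Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$ and duality mapping
$$J(x)=\{x^*:\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\}.$$
For $\xi=(x,x^*)\in X\times X^*$ we put
$$\|\xi\|=\max(\|x\|,\|x^*\|),\qquad q(\xi)=\langle x^*,x\rangle.$$
The mapping $\Gamma:X\rightrightarrows X^*$ is always monotone, with nonempty graph $G$, and
$$C=\mathrm{co}(\mathrm{dom}\,\Gamma),\qquad D=\mathrm{cl}\,C.$$
We write $N_K$ for the normal cone mapping of a convex set $K$. A polytope is the convex hull of a nonempty finite set, and $\mathrm{ri}$ denotes relative interior. By convention, $\sup\emptyset=-\infty$.

## 2. Monotonicity: definitions and tools

Monotonicity of $G$ means that $q(\xi-\alpha)\ge0$ for all $\xi,\alpha\in G$. Let $\widetilde\Gamma$ be the mapping with graph
$$\widetilde G=\{\xi: q(\xi-\alpha)\ge0\ \ \forall\,\alpha\in G\}.$$
Then $\Gamma$ is maximal monotone exactly when $G=\widetilde G$. It is cyclically monotone if $\sum_i\langle x_i^*,x_{i+1}-x_i\rangle\le0$ along every finite cycle in $G$.

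We use the following classical results [4, 13, 14, 16]. In the first three, $X$ is reflexive.

- **(F1)** If $M$ is a maximal monotone set, $\lambda>0$ and $(w,w^*)\in X\times X^*$, then some $(y,y^*)\in M$ satisfies $y^*-w^*\in\lambda J(w-y)$.
- **(F2)** The sum of two maximal monotone mappings is maximal if the domain of one meets the interior of the domain of the other.
- **(F3)** A maximal monotone mapping with bounded domain is onto.
- **(F4)** Every cyclically monotone mapping is contained in the subdifferential of a proper lower semicontinuous (lsc) convex function. Such subdifferentials are maximal monotone.

We also use Ekeland's principle and the Brøndsted–Rockafellar theorem [12]. The next two lemmas are standard.

**Lemma 2.1.** *There is an lsc convex function $k:X\to[0,+\infty]$, finite on $C$, such that*
$$\langle y^*,v-y\rangle\le k(v)(1+\|y\|)\quad\forall\,(y,y^*)\in G,\ v\in X. \tag{2}$$

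**Proof.** Let $k(v)$ be the least nonnegative constant in (2). As a supremum of continuous affine functions, $k$ is convex and lsc. For $(v,v^*)\in G$, monotonicity gives $k(v)\le\|v^*\|(1+\|v\|)$. Hence $k$ is finite on $C$. □

**Lemma 2.2.** *Let $X$ be reflexive. Let $\Omega\ne\emptyset$ be convex and open relative to a closed affine subspace, and let $T:\Omega\to X^*$ be monotone. Then $T$ has a maximal monotone extension with domain contained in $\mathrm{cl}\,\Omega$.*

**Proof.** After a translation, the affine subspace is a linear subspace $Y$. Let $A:Y\rightrightarrows Y^*$ be a maximal monotone extension of $x\mapsto T(x)|_Y$. By (F2), $A+N_{\mathrm{cl}\,\Omega}$ is maximal monotone on $Y$. Put
$$M=\{(x,x^*)\in Y\times X^*: x^*|_Y\in(A+N_{\mathrm{cl}\,\Omega})(x)\}.$$
This set is monotone and contains the graph of $T$. Its values are invariant under addition of $Y^\perp$. Thus every $(x,x^*)\in\widetilde M$ has $x\in Y$, and then belongs to $M$. □

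## 3. Almost convexity for mappings

Himmelberg [7] calls a set almost convex if its finite subsets can be approximated by finite subsets whose convex hulls lie in the set. Applied to a domain, this notion ignores the size of the values, and Example 5.8 shows that it is too weak for our purpose. We replace it as follows.

**Definition 3.1.** A pair $(y,y^*)$ is *$\varepsilon$-close* to $w\in X$ if
$$\|y-w\|\le\varepsilon\quad\text{and}\quad\langle y^*,y-w\rangle\le\varepsilon .$$
A set $S\subseteq G$ is *dense over* $E\subseteq X$ if, for all $w\in E$ and $\varepsilon>0$, it contains a pair $\varepsilon$-close to $w$.

The mapping $\Gamma$ is *domain-continuous* if, for every finite $W\subseteq C$ and every $\varepsilon>0$, there are pairs $(y_w,y_w^*)\in G$, $\varepsilon$-close to the respective points $w\in W$, such that
$$\langle y_w^*-y_z^*,w-z\rangle\ge-\varepsilon\quad\forall\,w,z\in W. \tag{3}$$

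Thus finitely many holes in the domain can be filled with nearby values while monotonicity is almost preserved. Domain-continuity implies that $G$ is dense over $C$, which in turn implies that $\mathrm{cl}(\mathrm{dom}\,\Gamma)$ is convex. Domain-continuity and density over $C$ are invariant under translations in $X\times X^*$.

**Proposition 3.2.**

1. *If $\mathrm{dom}\,\Gamma$ is convex, then $\Gamma$ is domain-continuous and the graph of any selection is dense over $C$.*
2. *If $\mathrm{int}\,C\neq\emptyset$ and the projection of $S\subseteq G$ on $X$ is dense in $D$, then $\Gamma$ is domain-continuous and $S$ is dense over $D$.*

**Proof.** i) For the first claim, take $y_w=w$.

ii) Let $p\in\mathrm{int}\,C$. An lsc convex function on a Banach space is continuous on the interior of its domain. So $k\le m$ on some ball $p+\theta B$ with $\theta>0$, and (2) gives
$$\theta\|y^*\|+\langle y^*,p-y\rangle\le m(1+\|y\|)\quad\forall\,(y,y^*)\in G. \tag{4}$$
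In particular, $\Gamma$ is bounded near every point of $\mathrm{int}\,C$.

Let $W\subseteq D$ be finite and $0<t<1$. For $w\in W$, the point $w^t=(1-t)w+tp$ lies in $\mathrm{int}\,C$. Choose $(y_{w,n},y^*_{w,n})\in S$ with $y_{w,n}\to w^t$. The sequences $(y_{w,n}^*)_n$ are bounded. The identity
$$(1-t)(y-w)=(y-w^t)+t(p-y),$$
inequality (4) and monotonicity yield
$$\limsup_n\,\langle y^*_{w,n},y_{w,n}-w\rangle\le \frac{tm(1+\|w^t\|)}{1-t},\qquad \liminf_n\,\langle y^*_{w,n}-y^*_{z,n},w-z\rangle\ge0.$$
Take first $t$ small and then $n$ large. □

The next lemma adapts Minty's segment argument to segments that may miss the domain.

**Lemma 3.3.** *Let $x^*\in\widetilde\Gamma(x)$ and let $S\subseteq G$ be dense over the segment $[x,v]$. There are $(y_n,y_n^*)\in S$ such that $y_n\to x$ and*
$$\liminf_n\,\langle y_n^*-x^*,v-y_n\rangle\ge0. \tag{5}$$
*If $v\ne x$, one may take $y_n\ne x$.*

**Proof.** For $0<t<1$, choose $(y,y^*)\in S$ that is $t^2$-close to $z=x+t(v-x)$. Then
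$$t\langle y^*-x^*,v-y\rangle=\langle y^*-x^*,z-y\rangle+(1-t)\langle y^*-x^*,y-x\rangle\ge-t^2(1+\|x^*\|).$$
Moreover, $\|y-x\|$ differs from $t\|v-x\|$ by at most $t^2$. Let $t\downarrow0$. □

## 4. Continuity of the domains of maximal mappings

Rockafellar [15] showed that maximal monotone mappings on reflexive spaces have convex domain closure. The usual resolvent argument gives the stronger property that we need.

**Theorem 4.1 (Continuity of the domain).**

1. *If $X$ is reflexive and $\Gamma$ is maximal monotone, then $\Gamma$ is domain-continuous.*
2. *If $\Gamma$ is maximal cyclically monotone on any Banach space, then $G$ is dense over $C$.*

**Proof.** i) Let $W\subseteq C$ be finite and $\lambda>0$. By (F1), there are $(y_w,y_w^*)\in G$ with $y_w^*\in\lambda J(w-y_w)$. Adding the monotonicity inequalities for $\Gamma$ and $\lambda J$ gives $\langle y_w^*-y_z^*,w-z\rangle\ge0$. By (2),
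$$0\le\lambda\|w-y_w\|^2=\langle y_w^*,w-y_w\rangle\le k(w)(1+\|w\|+\|w-y_w\|).$$
Hence $y_w\to w$ as $\lambda\to\infty$, and the pairs are $\varepsilon$-close to the points $w$ for large $\lambda$.

ii) By (F4), $\Gamma=\partial f$ with $f$ proper, convex and lsc. Let $w\in C\subseteq\mathrm{dom}\,f$, and let $w^*$ be an $\varepsilon/2$-subgradient of $f$ at $w$. For each $\lambda>0$, the Brøndsted–Rockafellar theorem provides $(y,y^*)\in G$ with
$$\|y-w\|\le\lambda,\qquad \|y^*-w^*\|\le\varepsilon/(2\lambda).$$
Then $\langle y^*,y-w\rangle\le\varepsilon/2+\lambda\|w^*\|$. Take $\lambda$ small. □

## 5. Continuity of the mappings

Let $S\subseteq G$ and $\delta>0$. Denote by $G_\delta(S)$ the set of pairs $(x,x^*)$ such that
$$\sup\,[\langle y^*-x^*,v-y\rangle:(y,y^*)\in S,\ \|y-x\|<\delta]\ge0\quad\forall\,v\in C. \tag{6}$$
These are the relaxed solutions of (Vip). Condition (6) is a dual substitute for the convex hull and the normal cone in (1). It retains information from unbounded families of values, which (1) discards.

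Put $G_0(S)=\bigcap_{\delta>0}G_\delta(S)$. Thus $(x,x^*)\in G_0(S)$ if and only if, for each $v\in C$, some sequence in $S$ satisfies (5) with $y_n\to x$ in norm. Define $G_\sigma(S)$ in the same way, with $y_n\to x$ weakly. We omit $S$ from the notation when $S=G$. Constant sequences show that $G\subseteq G_0$.

**Proposition 5.1.**

1. *One has $G_0(S)\subseteq G_\sigma(S)\subseteq\widetilde G\cap(D\times X^*)$, and*
$$q(\xi-\alpha)\ge-\delta\|\xi-\alpha\|\quad\forall\,\xi\in G_\delta(S),\ \alpha\in G. \tag{7}$$
2. *If $S$ is dense over $C$, then $G_\delta(S)=G_\delta$ for all $\delta\ge0$, and $G_\sigma(S)=G_\sigma$.*

**Proof.** i) For $(a,a^*),(y,y^*)\in G$, monotonicity gives
$$\langle y^*-x^*,a-y\rangle\le\langle a^*-x^*,a-x\rangle+\langle a^*-x^*,x-y\rangle.$$
Take $v=a$ in (5) and (6), and recall that $D$ is weakly closed.

ii) Let $(u,u^*)\in G$, $v\in C$ and $x^*\in X^*$. Lemma 3.3 gives $(y_n,y_n^*)\in S$ with $y_n\to u$ and
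$$\liminf_n\,\langle y_n^*-x^*,v-y_n\rangle\ge\langle u^*-x^*,v-u\rangle.$$
So each pair of $G$ used in (5) or (6) can be replaced by a pair of $S$, with arbitrarily small displacement and loss. □

The following result requires neither closedness nor continuity of the values of $\Gamma$.

**Theorem 5.2.** *Let $X$ be reflexive and let $\Gamma$ be monotone and domain-continuous. For every $\delta>0$, the set $G_\delta$ contains a maximal monotone subset of $X\times X^*$.*

The proof starts with a finite-dimensional reduction, as in Browder [4]. Passing directly to the limit would give only weak convergence of the points. We therefore confine the points to small balls and pass to the limit only in the values.

**Proof.** For $r\ge0$, $x\in X$ and $v\in C$, put
$$g_r(x,v)=\inf_{\eta>0}\ \sup\,[\langle y^*,v-y\rangle:(y,y^*)\in G,\ \|y-x\|<r+\eta].$$
This function is upper semicontinuous in $x$ and convex in $v$. By (2), it is at most $k(v)(1+\|x\|+r)$. Also, $g_0(w,v)\le g_r(x,v)$ whenever $\|w-x\|\le r$.

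i) *For each polytope $K\subseteq C$ there is a maximal monotone set $M_K$, with domain between $\mathrm{ri}\,K$ and $K$, such that*
$$\langle w^*,v-w\rangle\le g_0(w,v)\quad\forall\,(w,w^*)\in M_K,\ v\in K. \tag{8}$$

Direct the pairs $(W,\varepsilon)$, with $W\subseteq\mathrm{ri}\,K$ finite, by increasing $W$ and decreasing $\varepsilon$. Fix an ultrafilter containing the tails of this directed set. For each $(W,\varepsilon)$, choose pairs $(y_w,y_w^*)$ as in Definition 3.1. For $w\in W$ and $v\in K$,
$$\langle y_w^*,v-w\rangle\le\langle y_w^*,v-y_w\rangle+\varepsilon\le k(v)(1+\|w\|+\varepsilon)+\varepsilon. \tag{9}$$

For $w\in\mathrm{ri}\,K$, the set $K-w$ is a neighbourhood of $0$ in the finite-dimensional space $Y=\mathrm{span}(K-K)$. Hence $\langle y_w^*,h\rangle$ is eventually bounded for each $h\in Y$. Its limit along the ultrafilter is a linear form on $Y$, which we extend to an element $R(w)\in X^*$. By (3), $R$ is monotone on $\mathrm{ri}\,K$. By (9), $\langle R(w),v-w\rangle\le g_0(w,v)$ for $v\in K$.

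Let $M_K$ be an extension of $R$ given by Lemma 2.2, and let $(w,w^*)\in M_K$. If $v\in\mathrm{ri}\,K$ and $0<t<1$, then $w_t=w+t(v-w)\in\mathrm{ri}\,K$. Monotonicity gives
$$\langle w^*,v-w_t\rangle\le\langle R(w_t),v-w_t\rangle\le g_0(w_t,v).$$
Letting $t\downarrow0$ proves (8) for $v\in\mathrm{ri}\,K$. For general $v\in K$, fix $p\in\mathrm{ri}\,K$. Convexity gives
$$\langle w^*,(1-t)v+tp-w\rangle\le(1-t)g_0(w,v)+tk(p)(1+\|w\|),$$
and we again let $t\downarrow0$.

ii) Fix $r\in(0,\delta)$ and consider the open convex set $U=\{x:\mathrm{dist}(x,C)<r\}$. *There is a monotone mapping $T:U\to X^*$ such that*
$$\langle T(x),v-x\rangle+r\|T(x)\|\le g_r(x,v)\quad\forall\,x\in U,\ v\in C. \tag{10}$$

Suppose that $\mathrm{dist}(x,K)<r$. By (F2) and (F3), the mapping $M_K+N_{x+rB}$ has a zero. Thus some $(w,w^*)\in M_K$ satisfies
$$\|x-w\|\le r,\qquad\langle w^*,x-w\rangle=r\|w^*\|. \tag{11}$$
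Choose such a pair and put $T_K(x)=w^*$. If $(z,z^*)$ is the pair chosen for $x'$, then
$$\langle w^*-z^*,x-x'\rangle=\langle w^*-z^*,w-z\rangle+\langle w^*-z^*,(x-w)-(x'-z)\rangle.$$
The first term is nonnegative by monotonicity, and the second by (11). So $T_K$ is monotone. From (8) and (11),
$$\langle T_K(x),v-x\rangle+r\|T_K(x)\|=\langle w^*,v-w\rangle\le g_r(x,v)\quad\forall\,v\in K.$$

Given $x\in U$, choose $v_0\in C$ with $\|v_0-x\|<r$. For every $K$ containing $v_0$,
$$(r-\|v_0-x\|)\,\|T_K(x)\|\le g_r(x,v_0)<+\infty.$$
Direct the polytopes by inclusion and fix an ultrafilter containing the tails. By reflexivity, $T_K(x)$ has a weak limit $T(x)$ along it. The mapping $T$ is monotone, and (10) follows from the weak lower semicontinuity of the norm.

iii) By Lemma 2.2, $T$ has a maximal monotone extension $M$ with domain in $\mathrm{cl}\,U$. We show that $M\subseteq G_\delta$.

Let $(x,x^*)\in M$, $v\in C$ and $\|e\|<r$. Since $v+e\in U$, the point $x_t=x+t(v+e-x)$ lies in $U$ for $0<t<1$. By monotonicity and (10),
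$$\langle x^*,v+e-x_t\rangle\le\langle T(x_t),v+e-x_t\rangle\le g_r(x_t,v).$$
Let $t\downarrow0$ and take the supremum over $e$. This gives
$$\langle x^*,v-x\rangle+r\|x^*\|\le g_r(x,v).$$
For $0<\eta<\delta-r$, there is therefore $(y,y^*)\in G$ with $\|y-x\|<r+\eta$ and
$$\langle y^*-x^*,v-y\rangle\ge\langle x^*,y-x\rangle+r\|x^*\|-\eta\ge-\eta(1+\|x^*\|).$$
As $\eta$ is arbitrarily small, (6) holds. □

We can now prove the main result.

**Theorem 5.3 (Maximality is continuity).** *Let $X$ be reflexive and let $\Gamma$ be monotone with nonempty graph $G$. Let $S$ be either $G$ or any subset of $G$ dense over $C$. The following conditions are equivalent.*

1. *$\Gamma$ is maximal monotone.*
2. *$\Gamma$ is domain-continuous, $G$ is closed, and*
$$\mathrm{dist}(\xi,G)\le\delta\quad\forall\,\delta>0,\ \xi\in G_\delta(S).$$
3. *$\Gamma$ is domain-continuous, $G$ is closed, and each point of $G$ has a neighbourhood $V$ in $X\times X^*$ such that*
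$$\lim_{\delta\downarrow0}\ \sup\,[\mathrm{dist}(\xi,G):\xi\in G_\delta(S)\cap V]=0.$$
4. *$\Gamma$ is domain-continuous and $G=G_\sigma(S)$.*

**Proof.** By Proposition 5.1, we may take $S=G$.

i) Assume 1. Then $G=\widetilde G$ is closed, and $\Gamma$ is domain-continuous by Theorem 4.1. The inclusions $G\subseteq G_\sigma\subseteq\widetilde G$ give 4. For $\xi\in G_\delta$, (F1) provides $\alpha\in G$ with $q(\xi-\alpha)=-\|\xi-\alpha\|^2$. Then (7) gives $\|\xi-\alpha\|\le\delta$. Thus 2 holds, and 2 clearly implies 3.

ii) Now assume that $\Gamma$ is domain-continuous, and take a point of $\widetilde G$. All the conditions are invariant under translations, so we may suppose that this point is $0$. Then $q\ge0$ on $G$. We must deduce $0\in G$ from 3 or from 4.

Let $\alpha\in G$, $t\in(0,1]$ and $\delta>0$. By Theorem 5.2 and (F1), there is $\xi\in G_\delta$ such that
$$q(\xi-(1-t)\alpha)=-\rho^2,\qquad\text{where }\rho=\|\xi-(1-t)\alpha\|. \tag{12}$$
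Put $\tau=t\|\alpha\|$. Expanding $q(\xi-\alpha)$ and using (7), we get
$$-\delta(\rho+\tau)\le q(\xi-\alpha)\le-\rho^2+2\rho\tau+\tau^2.$$
Hence $\rho^2-\tau^2\le(2\tau+\delta)(\rho+\tau)$, and so
$$\rho\le3t\|\alpha\|+\delta. \tag{13}$$

iii) Assume 3, and fix $\varepsilon>0$. The function $\Psi(\zeta)=q(\zeta)+2\varepsilon\|\zeta\|$ is continuous and nonnegative on the closed set $G$. By Ekeland's principle, there is $\alpha\in G$ with
$$\Psi(\alpha)\le\Psi(\zeta)+\varepsilon\|\zeta-\alpha\|\quad\forall\,\zeta\in G.$$
Let $V$ be the neighbourhood of $\alpha$ given by 3. By (13), we can fix $t\in(0,1)$ so small that the points $\xi=\xi_\delta$ in (12) lie in $V$ for all $\delta\le t$.

As $\delta\downarrow0$, these points remain bounded and their distance to $G$ tends to zero. Since $q$ is Lipschitz on bounded sets,
$$q(\xi-\alpha)\ge-o(1),\qquad\Psi(\alpha)\le\Psi(\xi)+\varepsilon\|\xi-\alpha\|+o(1). \tag{14}$$
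Because $q$ is a quadratic form, (12) can be written as
$$-\rho^2=(1-t)q(\xi-\alpha)+tq(\xi)-t(1-t)q(\alpha).$$
It follows that $q(\xi)\le(1-t)q(\alpha)-\rho^2/t+o(1)$. We also have
$$\|\xi\|\le(1-t)\|\alpha\|+\rho,\qquad\|\xi-\alpha\|\le t\|\alpha\|+\rho.$$
Substitution in (14) yields
$$t\Psi(\alpha)\le\varepsilon t\|\alpha\|+3\varepsilon\rho-\rho^2/t+o(1)\le\varepsilon t\|\alpha\|+\tfrac94\varepsilon^2t+o(1).$$
Since $\Psi(\alpha)\ge2\varepsilon\|\alpha\|$, we obtain $\|\alpha\|\le9\varepsilon/4$. As $\varepsilon$ is arbitrary and $G$ is closed, $0\in G$.

iv) Assume 4. Apply (12) with a fixed $\alpha$, $t=1$ and $\delta=1/n$. We get $\xi_n=(x_n,x_n^*)\in G_{1/n}$ with $q(\xi_n)=-\|\xi_n\|^2$. By (13), after passing to a subsequence, $\xi_n$ converges weakly to some $\xi=(x,x^*)$ and $\|\xi_n\|\to\rho\ge\|\xi\|$.

Given $v\in C$, choose $(y_n,y_n^*)\in G$ with
$$\|y_n-x_n\|<1/n,\qquad\langle y_n^*-x_n^*,v-y_n\rangle\ge-1/n.$$
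Then $y_n\to x$ weakly, and
$$\liminf_n\,\langle y_n^*-x^*,v-y_n\rangle\ge\lim_n\,\langle x_n^*-x^*,v-x_n\rangle=\rho^2+q(\xi)\ge0. \tag{15}$$
Thus $\xi\in G_\sigma=G$. We may now take $v=x$, for which the left side of (15) is nonpositive by monotonicity. Since $q(\xi)\ge0$, we conclude that $\rho=0$. Hence $0=\xi\in G$. □

The bound in condition 2 is sharp: for $G=\{0\}\times X^*$ one has $G_\delta=\{x:\|x\|<\delta\}\times X^*$.

For cyclically monotone mappings, neither reflexivity nor uniformity is needed.

**Theorem 5.4.** *Let $X$ be any Banach space and let $\Gamma$ be cyclically monotone. If $S\subseteq G$ is dense over $C$, then*
$$G_0(S)=G_\sigma(S)=\mathrm{graph}(\partial f)$$
*for a proper lsc convex function $f$. Consequently, $\Gamma$ is maximal cyclically monotone, or equivalently maximal monotone, if and only if $G$ is dense over $C$ and $G=G_0$.*

**Proof.** By (F4), $G\subseteq\mathrm{graph}(\partial\varphi)$ for some proper lsc convex $\varphi$. Let $f$ be the lsc hull of the function equal to $\varphi$ on $C$ and to $+\infty$ elsewhere. Then $f$ is convex, $f\ge\varphi$, and $f=\varphi<+\infty$ on $C$. Hence $f$ is proper and $G\subseteq\mathrm{graph}(\partial f)$.

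i) Let $(x,x^*)\in G_\sigma(S)$ and $v\in C$. By (5) and the weak lower semicontinuity of $f$,
$$\langle x^*,v-x\rangle\le\liminf_n\,[f(v)-f(y_n)]\le f(v)-f(x).$$
So $f(x)$ is finite. By the definition of $f$, the inequality extends to all $v\in X$. Thus $x^*\in\partial f(x)$.

ii) Let $x^*\in\partial f(x)$ and $v\in C$. After a translation, $x^*=0$, so $x$ minimizes $f$. For $0<t<1$, choose $w\in C$ with $\|w-x\|\le t$ and $f(w)\le f(x)+t^2$. Then choose $(y,y^*)\in S$ that is $t^2$-close to $z=(1-t)w+tv$. Since $\langle y^*,w-y\rangle\le f(w)-f(y)\le t^2$,
$$t\langle y^*,v-y\rangle=\langle y^*,z-y\rangle-(1-t)\langle y^*,w-y\rangle\ge-2t^2.$$
As $t\downarrow0$, $y\to x$. Hence $(x,x^*)\in G_0(S)$.

The last assertion follows from (F4), Theorem 4.1 and the inclusion $G\subseteq G_0$. □

We can also say exactly which parts of the graph suffice to rebuild a maximal mapping by this procedure.

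**Corollary 5.5.** *Let $\Gamma$ be maximal monotone on a reflexive space, or maximal cyclically monotone on a Banach space. For $S\subseteq G$, one has $G=G_0(S)$ if and only if $S$ is dense over $C$.*

**Proof.** Sufficiency follows from Proposition 5.1. Conversely, let $w\in C$ and $\varepsilon>0$. By Theorem 4.1, some $(u,u^*)\in G$ is $\varepsilon/2$-close to $w$. Since $(u,u^*)\in G_0(S)$, there are $(y_n,y_n^*)\in S$ with $y_n\to u$ and
$$\liminf_n\,\langle y_n^*,w-y_n\rangle\ge\langle u^*,w-u\rangle\ge-\varepsilon/2.$$
These pairs are eventually $\varepsilon$-close to $w$. □

Next we check that Theorem 5.3 contains the characterization (1). Let $\Gamma_l(x,S)$ be the set of weak limits of sequences $y_n^*$ with $(y_n,y_n^*)\in S$, $y_n\ne x$ and $y_n\to x$. The separation argument below follows [1].

**Corollary 5.6.** *Let $X$ be reflexive and $\mathrm{int}\,C\ne\emptyset$. Suppose that the projection of $S\subseteq G$ on $X$ is dense in $D$. Then $\Gamma$ is maximal monotone if and only if*
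$$\Gamma(x)=\overline{\rm co}\,\Gamma_l(x,S)+N_D(x)\quad\forall\,x\in D.$$

**Proof.** By Proposition 3.2, $\Gamma$ is domain-continuous and $S$ is dense over $D$. Lemma 3.3 and Proposition 5.1 then give $G_\sigma(S)=\widetilde G\cap(D\times X^*)$. Fix $x\in D$ and put $Q=\overline{\rm co}\,\Gamma_l(x,S)$. By Theorem 5.3, it suffices to prove that $\widetilde\Gamma(x)=Q+N_D(x)$. The inclusion $\supseteq$ is immediate.

Let $x^*\in\widetilde\Gamma(x)$ and $v\in\mathrm{int}\,C$, $v\ne x$. The sequence of Lemma 3.3 is bounded, by (4) applied at $v$. Passing to a weakly convergent subsequence gives
$$\langle x^*,v-x\rangle\le\sup_{u^*\in Q}\langle u^*,v-x\rangle. \tag{16}$$
Fix $p\in\mathrm{int}\,C$. By (4),
$$\theta\|u^*\|+\langle u^*,p-x\rangle\le m(1+\|x\|)\quad\forall\,u^*\in Q.$$
Elements of $N_D(x)$ are nonpositive at $p-x$. Hence the $Q$-components of a convergent sequence in $Q+N_D(x)$ are bounded, and this convex set is closed.

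If $x^*$ lies outside it, some $h\neq0$ separates them strictly. This $h$ belongs to the closed cone generated by $D-x$. For small $s>0$, the vector $h+s(p-x)$ is therefore a positive multiple of some $v-x$ with $v\in\mathrm{int}\,C$, $v\ne x$. By (16),
$$\langle x^*,h+s(p-x)\rangle\le\sup_{u^*\in Q}\langle u^*,h\rangle+sm(1+\|x\|).$$
Letting $s\downarrow0$ contradicts the separation. □

In $\mathbb R^n$, one reduces to $\mathrm{int}\,C\neq\emptyset$ by working in the affine hull, as in [6]. The following examples show why both conditions of [6] had to be changed.

**Example 5.7 (Formula (1) is insufficient).** In $L^2(0,1)$, let $\Gamma u=-u''$ with domain $H_0^2(0,1)$. The domain is convex and dense, and the graph is a closed subspace. Hence $N_D(x)=\{0\}$ and $\Gamma_l(x,G)=\Gamma(x)$ for all $x$, so (1) holds. But the Dirichlet Laplacian is a proper monotone extension of $\Gamma$.

Take for $\varphi$ the Dirichlet energy on $H_0^1(0,1)$ in the proof of Theorem 5.4. We find that $G_0$ is the graph of this extension. In this sense, Theorem 5.4 is a nonlinear form of Friedrichs' construction.

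**Example 5.8 (An almost convex domain is insufficient).** In $L^2(0,1)$, let $H=\{u\in H^1(0,1):u(0)=0\}$. Put $f(u)=\frac12\|u'\|^2$ if $u\in H$ and $|u(1)|\le1$, and $f(u)=+\infty$ otherwise. Let
$$F=\mathrm{graph}(\partial f),\qquad G=\{(u,u^*)\in F:|u(1)|=1\}.$$
The set $G$ is not maximal, since $0\in F\setminus G$. It is closed, because the inequality $f(u)\le\langle u^*,u\rangle$ on $F$ gives an $H^1$ bound along convergent sequences.

Let $\psi(s)=\sin(\pi s/2)$ and $\beta=(\psi,\pi^2\psi/4)$. The identity
$$\int u'\phi'=\int u^*\phi\quad\forall\,\phi\in H$$
holds for $\beta$ and for every $(u,u^*)\in F$ with $|u(1)|<1$. For the latter pairs, it follows that $(u,u^*)+(\pm1-u(1))\beta\in G$. So the domains of $F$ and $G$ have the same convex hull, and
$$G_\delta\subseteq F_\delta,\qquad G_\sigma\subseteq F,\qquad \mathrm{dist}((u,u^*),G)\le\|\beta\|(1-|u(1)|)\ \text{ on }F.$$

Testing with $v=0$ in (5) or (6) gives pairs with $f(y)\le1+\|x^*\|\|y\|$. For $(x,x^*)\in G_\sigma$, the corresponding $y_n$ therefore converge weakly in $H^1$, and $|x(1)|=1$. Thus $G_\sigma=G$.

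Now let $\xi\in G_\delta$ lie in a fixed bounded set, with $\delta\le1$. Part i) of the proof of Theorem 5.3 gives $(u,u^*)\in F$ within $\delta$ of $\xi$. With $y$ as above,
$$|u(1)-y(1)|^2\le2\|u-y\|\,\|u'-y'\|=O(\delta).$$
Hence $\mathrm{dist}(\xi,G)=O(\sqrt\delta)$.

So $G$ meets all the requirements of conditions 3 and 4 except domain-continuity. Its domain contains the dense convex set $\psi+C_c^\infty(0,1)$, and is therefore almost convex in Himmelberg's sense.

We close the section with some comments on scope and earlier work.

i) Reflexivity cannot be dropped from Theorem 5.3. Building on Yang [19], Boţ [2, Theorem 1] constructed a maximal monotone mapping on $c_0$ whose domain has nonconvex closure. It is not domain-continuous. The nonreflexive cases of [1, 18], which use interior points, are not consequences of Theorem 5.3.

ii) The equality $G=G_0$ is related to Cesari's property (Q), studied in [1, 18]. Condition 4 is in the spirit of Brezis's operators of type (M) [3], but the values $y_n^*$ need not be bounded. A passage from local to global maximality in Hilbert spaces appears in [8].

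iii) For general monotone mappings on infinite-dimensional reflexive spaces, we do not know whether domain-continuity and the pointwise equality $G=G_0$ imply maximality. They do in the cyclically monotone case, by Theorem 5.4. They also do when $\mathrm{int}\,C\ne\emptyset$, since then $G_0=G_\sigma$ by Proposition 3.2 and Lemma 3.3.

## 6. Monotone variational inequality problems

The classical existence proof for (Vip) takes a weak limit of finite-dimensional solutions and then moves along segments from that limit. When $C$ is not closed, these segments may leave the domain. Theorem 5.2 still provides relaxed solutions at every scale.

**Proposition 6.1.** *Let $C$ be a nonempty bounded convex subset of a reflexive space, and let $\Gamma$ be monotone with domain $C$. For every $\delta>0$ there is $a\in C$ such that*
$$\sup\,[\langle y^*,v-y\rangle:y\in C,\ \|y-a\|<\delta,\ y^*\in\Gamma(y)]\ge0\quad\forall\,v\in C.$$

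**Proof.** By Proposition 3.2 and Theorem 5.2, $G_{\delta/2}$ contains a maximal monotone set $M$. By (6), each point of its domain lies at distance less than $\delta/2$ from $C$. Hence (F3) gives a pair $(x,0)\in M$. Take $a\in C$ with $\|a-x\|<\delta/2$. □

The point $a$ does not depend on $v$. Neither closedness of $C$ nor continuity of the values of $\Gamma$ is assumed.

## References

[1] J. M. Borwein, L. Yao: Structure theory for maximally monotone operators with points of continuity, J. Optim. Theory Appl. 157 (2013) 1–24.

[2] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[3] H. Brezis: Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18 (1968) 115–175.

[4] F. E. Browder: Nonlinear maximal monotone operators in Banach space, Math. Ann. 175 (1968) 89–113.

[5] R. S. Burachik, B. F. Svaiter: Maximal monotonicity, conjugation and the duality product, Proc. Amer. Math. Soc. 131 (2003) 2379–2383.

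[6] J.-P. Crouzeix, E. Ocaña Anaya: Maximality is nothing but continuity, J. Convex Analysis 17 (2010) 521–534.

[7] C. J. Himmelberg: Fixed points of compact multifunctions, J. Math. Anal. Appl. 38 (1972) 205–207.

[8] P. D. Khanh, V. V. H. Khoa, J. E. Martínez-Legaz, B. S. Mordukhovich: Relationships between global and local monotonicity of operators, J. Convex Analysis 32 (2025); arXiv:2403.20227.

[9] A. Löhne: A characterization of maximal monotone operators, Set-Valued Anal. 16 (2008) 693–700.

[10] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[11] B. T. Nguyen, P. D. Khanh: Faces and support functions for the values of maximal monotone operators, arXiv:1911.04892 (2019).

[12] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd Ed., Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

[13] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

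[14] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

[15] R. T. Rockafellar: On the virtual convexity of the domain and range of a nonlinear maximal monotone operator, Math. Ann. 185 (1970) 81–90.

[16] S. Simons: From Hahn-Banach to Monotonicity, 2nd Ed., Lecture Notes in Mathematics 1693, Springer, Berlin (2008).

[17] A. Verona, M. E. Verona: Locally efficient monotone operators, Proc. Amer. Math. Soc. 109 (1990) 195–204.

[18] M. D. Voisei: Maximal monotone operators with non-empty domain interior; characterizations and continuity properties, arXiv:1102.5055 (2011).

[19] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
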